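# The Optimal Exponent for the Number of Convex Subproblems in Lipschitz and Hölder-Smooth Programs with Separated Nonconvex Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs over a compact convex set with $p$ nonconvex variables $x$ and arbitrarily many convex variables $y$. The objective and $m$ constraints have the form $g_i(x)-h_i(y)$, where $h_i$ is affine and $g_i$ can be linearized with an error of order $\gamma\in[1,2]$. For fixed $p,m,\gamma$ and normalized data, a variant of Tuy's branch and bound method finds an $\varepsilon$-feasible, $\varepsilon$-optimal point, or detects infeasibility, after $O(\varepsilon^{-\alpha-\eta})$ convex subproblems. Here $\eta>0$ is arbitrary and
$$\alpha=\tfrac12\sum_{i=0}^{p+m-1}(1-\gamma/2)^{\lfloor i/p\rfloor}.$$
No method that accesses the convex set only by minimizing convex functions over it has a smaller worst-case exponent.

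**Key words.** Global optimization, separated nonconvex variables, Lipschitz optimization, lower linearization, branch and bound, outer approximation, oracle complexity.

## Introduction

When only a few variables of a large program are nonconvex, the expensive operations of a decomposition method are the convex subproblems involving all the other variables. We ask how many of these are needed for the problem

$$\min\{g_0(x)-h_0(y):\ (x,y)\in\Omega,\ g_i(x)\le h_i(y)\ (i=1,\dots,m)\}. \tag{P}$$

Here $X=[0,1]^p$, the set $\Omega\subset X\times R^q$ is nonempty, compact and convex, and the $h_i$ are affine. Jointly convex terms can be absorbed into $\Omega$ by adding $y$-variables. An *$\varepsilon$-solution* is a point of $\Omega$ that violates each of the $m$ constraints by at most $\varepsilon$ and has objective value at most $\min(\mathrm P)+\varepsilon$, where $\min\emptyset=+\infty$.

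Tuy [15] treated this class, written with $h_0=0$, by combining simplicial subdivision in $x$ with outer approximation of $\Omega$. His Theorem 1 states that, for locally lower linearizable data, every cluster point of an infinite run is optimal. It gives no rate.

If the linearization error on a simplex of diameter $\delta$ is $O(\delta^\gamma)$, known techniques offer two rates.

- One subproblem per simplex gives $O(\varepsilon^{-p/\gamma})$. This is also the classical number of function evaluations [12, 13]; see [3] for instance-dependent Lipschitz bounds. Bounds of this kind for $\gamma=2$ appear in Vavasis [16] for quadratic programs and in Pirani [14] for smooth d.c. programs.
- Approximating the image of $\Omega$ under $(x,y)\mapsto(x,h(y))$ by a polyhedron takes $O(\varepsilon^{-(p+m)/2})$ halfspaces, by Dudley's theorem [5]. Adaptive cutting schemes are analysed by Kamenev [10] and by Ararat, Ulus and Umer [1].

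We know of no published bound for (P) below the smaller of these two. We show that for $1\le\gamma\le2$ the optimal exponent is

$$\alpha=\frac12\sum_{i=0}^{n-1}\theta^{\lfloor i/p\rfloor}=\frac p\gamma(1-\theta^j)+\frac{n-jp}{2}\,\theta^j, \tag{1}$$

where
$$n=p+m,\qquad j=\lfloor n/p\rfloor,\qquad \theta=1-\gamma/2,\qquad \theta^0=1.$$

It is strictly smaller than both exponents above whenever $m\ge1$ and $\gamma<2$. For $p=m=2$ it is $3/2$ instead of $2$ when $\gamma=1$, and $5/4$ instead of $4/3$ when $\gamma=3/2$.

Part I modifies Tuy's algorithm and proves the bound $O(\varepsilon^{-\alpha-\eta})$ for every $\eta>0$, with a constant independent of $q$ and $\Omega$. Part II proves a lower bound of order $\varepsilon^{-\alpha}$ for methods that access $\Omega$ through convex programs.

Several tools are borrowed. The cuts are Benders-type cuts [7] obtained by norm minimization, as in [1]. Counting by volume after adding a normal vector to a point goes back to Dudley [5] and Minty [11]. Our ellipsoids play the role of the Macbeath regions and their polars in [2], and we obtain them from the log-concave measures used in the entropic barrier [4]. The lower bound uses hidden perturbations [12] and the idea of a hiding set [9].

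The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive constants depending only on $p,m,\gamma,\eta$. For symmetric matrices they refer to the semidefinite order. We write $|\zeta|_S=\langle S\zeta,\zeta\rangle^{1/2}$, and $B$ is the Euclidean unit ball.

## I. The Upper Bound

### I.1. A BRANCH AND BOUND METHOD

**DEFINITION.** The map $g=(g_0,\dots,g_m)$ is *linearizable of order* $\gamma\in[1,2]$ if for each $x\in X$ a matrix $g'(x)$ is available such that, for all $x,x'\in X$,

$$|g(x')-g(x)-g'(x)(x'-x)|\le|x'-x|^\gamma,\qquad \|g'(x')-g'(x)\|\le|x'-x|^{\gamma-1}. \tag{2}$$

We assume (2), and that $|g_0(x)-h_0(y)|\le1$ on $\Omega$. Other constants are handled by scaling $g$, $h$ and $\varepsilon$ together. Lipschitz maps correspond to $\gamma=1$ and $g'=0$.

For a simplex $M\subset X$ with a chosen vertex $x_M$, put
$$\phi_M(x)=g(x_M)+g'(x_M)(x-x_M)-\operatorname{diam}(M)^\gamma(1,\dots,1).$$
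Each component of $g-\phi_M$ lies between $0$ and $2\operatorname{diam}(M)^\gamma$ on $M$. Thus $\phi_M$ is a lower linearization in the sense of [15].

We first test a fixed objective level $c$ with tolerance $\varepsilon\in(0,1)$. Let $d=n+1$, let $e_0=(1,0,\dots,0)\in R^{m+1}$, and define
$$K=\{(x,w)\in R^d:\ w\le h(y)\text{ for some }(x,y)\in\Omega\},\qquad z(x)=(x,g(x)-ce_0).$$
The set $K$ is closed and convex, and $\min(\mathrm P)\le c$ exactly when $z(x)\in K$ for some $x\in X$. Denote the support function of $K$ by $\sigma$.

A trial point $z^k=z(x^k)$ will be projected onto $K$ in $j+1$ different norms. For $l=0,\dots,j$ set
$$\delta_l=\varepsilon^{(1-\theta^l)/\gamma},\qquad t_l=\varepsilon/\delta_l^\gamma=\varepsilon^{\theta^l}.$$
Then $\delta_{l+1}=\delta_lt_l^{1/2}$ and $t_{l+1}=t_l^\theta$. The norms are
$$\|(\xi,w)\|_{kl}^2=\delta_l^{2\gamma-2}|\xi|^2+|w-g'(x^k)\xi|^2,$$
and they are nonincreasing in $l$.

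Write $w^k(x)=g(x^k)-ce_0+g'(x^k)(x-x^k)$. The distance $\beta_{kl}$ from $z^k$ to $K$ in $\|\cdot\|_{kl}$ is found from the convex program

$$\beta_{kl}^2=\min\{\delta_l^{2\gamma-2}|x-x^k|^2+|(w^k(x)-h(y))_+|^2:\ (x,y)\in\Omega\}. \tag*{CP$(k,l)$}$$

A solution $(\bar x,\bar y)$ gives the projection $\pi=(\bar x,\min\{w^k(\bar x),h(\bar y)\})$, where the minimum is componentwise. If $\beta_{kl}>0$, we obtain the cut

$$L_{kl}(z)=\langle z^k-\pi,z-\pi\rangle_{kl}/\beta_{kl}=\langle\nu^{kl},z\rangle-\sigma(\nu^{kl}). \tag{3}$$

It satisfies $L_{kl}\le0$ on $K$ and $L_{kl}(z^k)=\beta_{kl}$. The vector $\nu^{kl}$ has length $1$ in the norm dual to $\|\cdot\|_{kl}$.

For branching we use Freudenthal's subdivision [6]. It triangulates $X$ into $p!$ congruent simplices, and divides each simplex into $2^p$ similar ones of half the size.

**ALGORITHM 1**

*Initialization.* Let $\mathcal M$ be the triangulation of $X$, and let $\mathcal L=\emptyset$.

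*Iteration* $k=1,2,\dots$

(1) Delete each $M\in\mathcal M$ for which the linear system
$$x\in M,\qquad L(x,\phi_M(x)-ce_0)\le0\quad(L\in\mathcal L)$$
has no solution. If $\mathcal M=\emptyset$, stop and report $\min(\mathrm P)>c$.

(2) Select $M_k\in\mathcal M$ and a solution $x^k$ of its system. If $|g(x^k)-\phi_{M_k}(x^k)|>\varepsilon/2$, replace $M_k$ by its subdivision and go to the next iteration.

(3) Solve CP$(k,l)$ for $l=0,\dots,j$. If $\beta_{kj}\le\varepsilon$, stop and return the solution of CP$(k,j)$.

(4) Add $L_{k0},\dots,L_{kj}$ to $\mathcal L$.

The variables $y$ and the set $\Omega$ occur only in Step (3).

**LEMMA 1.** *A report made in Step* (1) *is correct. A point returned in Step* (3) *satisfies $g(\bar x)-ce_0\le h(\bar y)+2\varepsilon$ componentwise. If iterations $k<k'$ reach Step* (4)*, then for every $l$*

$$\beta_{kl}>\varepsilon,\qquad\langle\nu^{kl},z^k-z^{k'}\rangle\ge\beta_{kl}/2. \tag{4}$$

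*Proof.* Decreasing $w$ preserves membership in $K$, so every cut is nondecreasing in $w$. Hence a simplex containing a point $x$ with $z(x)\in K$ is never deleted.

If $\beta_{kj}\le\varepsilon$, then $w^k(\bar x)\le h(\bar y)+\varepsilon$ and $|\bar x-x^k|\le\varepsilon\delta_j^{1-\gamma}\le\varepsilon^{1/\gamma}$. The second assertion now follows from (2).

In Step (4) we have $\beta_{kl}\ge\beta_{kj}>\varepsilon$. Since $L_{kl}$ is $1$-Lipschitz in $w$, Step (2) gives $L_{kl}(z^{k'})\le\varepsilon/2$. This proves (4). □

### I.2. COUNTING SEPARATED POINTS ON A GRAPH

In this section $K\subset R^d$ is any nonempty closed convex set whose support function $\sigma$ is finite on some nonempty open set. This includes the set above and its images under affine bijections.

For $z\in R^d$ consider
$$\psi_z(\nu)=\operatorname{dist}(z,K)+\sigma(\nu)-\langle\nu,z\rangle\qquad(\nu\in B).$$
This function is convex and lower semicontinuous, with minimum $0$. For $\tau>0$, the set $P(z,\tau)=\{\nu\in B:\psi_z(\nu)\le\tau\}$ is a convex body.

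Let $\bar\nu(z,\tau)$ and $\Sigma(z,\tau)$ be the mean and covariance of the probability density on $B$ proportional to $\exp(-\psi_z/\tau)$. Differentiation under the integral shows that $z\mapsto\bar\nu(z,\tau)$ has Jacobian $\Sigma(z,\tau)/\tau$. Put
$$H(z,\tau)=\Sigma(z,\tau)+\tau^2I.$$

**LEMMA 2.** (i) *For every $\zeta$,*
$$|\zeta|_{\Sigma(z,\tau)}\asymp\max\{\langle\nu-\nu',\zeta\rangle:\nu,\nu'\in P(z,\tau)\}.$$
*Also $|\langle\bar\nu(z,\tau)-\nu,\zeta\rangle|\lesssim|\zeta|_{\Sigma(z,\tau)}$ for all $\nu\in P(z,\tau)$.*

(ii) *If $\tau'\le\tau$, then $\Sigma(z,\tau')\lesssim\Sigma(z,\tau)\lesssim(\tau/\tau')^2\Sigma(z,\tau')$.*

(iii) *There is $\kappa=\kappa(d)\in(0,1]$ such that $|z'-z|_{\Sigma(z,\tau)}\le2\kappa\tau$ implies $P(z',\tau)\subset P(z,2\tau)$ and $\Sigma(z',\tau)\asymp\Sigma(z,\tau)$.*

*Proof.* Write $P=P(z,\tau)$, let $\psi_z(\nu^*)=0$, and let $W(\zeta)$ be the maximum in (i). By convexity,

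$$P(z,s\tau)\subset\nu^*+s(P-\nu^*)\qquad(s\ge1). \tag{5}$$

Thus $P(z,s\tau)$ has volume at most $s^d\operatorname{vol}P$, and $|\langle\nu-\nu^*,\zeta\rangle|\le sW(\zeta)$ on it. Summing over $s=1,2,\dots$ shows that $\int_B\exp(-\psi_z/\tau)\asymp\operatorname{vol}P$ and that the second moment of $\langle\nu-\nu^*,\zeta\rangle$ is $\lesssim W(\zeta)^2$.

Conversely, the density is $\gtrsim1/\operatorname{vol}P$ on $P$. By John's theorem [8], $P$ contains an ellipsoid whose $d$-fold dilate about its centre contains $P$. Integration over this ellipsoid shows that the variance of $\langle\nu,\zeta\rangle$ is $\gtrsim W(\zeta)^2$. This proves (i), and (ii) follows from (i) and (5).

For (iii), choose $\kappa$ so that the hypothesis gives $W(z'-z)\le\tau/4$. By (5),
$$|\langle\nu-\nu^*,z'-z\rangle|\le(\tau+\psi_z(\nu))/4.$$
The function $\psi_{z'}$ is obtained from $\psi_z(\nu)-\langle\nu-\nu^*,z'-z\rangle$ by subtracting its minimum, which lies in $[-\tau/4,0]$. Hence
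$$\tfrac34\psi_z-\tfrac14\tau\le\psi_{z'}\le\tfrac54\psi_z+\tfrac12\tau.$$
So $P(z',\tau)\subset P(z,2\tau)$ and $P(z,\tau)\subset P(z',2\tau)$. Now apply (i) and (ii). □

**LEMMA 3.** *Let $0<\rho\le1$ and $\tau'=\rho^2\tau$. Let $D,D'$ be positive semidefinite with $D'\succeq\rho^4D$. Put $S=H(z,\tau)+D$ and $S'(u)=H(u,\tau')+D'$. Suppose that every point $z'$ of a finite set $Z$ satisfies $|z'-z|_S\le\kappa\tau$ and*
$$\frac{(\det S\,\det S'(z'))^{1/2}}{\det(\rho^2S+H(z',\tau'))}\le A.$$
*Then $Z$ is covered by $\lesssim A$ of the ellipsoids $\{u:|u-z'|_{S'(z')}\le\kappa\tau'/2\}$, $z'\in Z$.*

*Proof.* For a small constant $\kappa'$, let $E(z')=\{u:|u-z'|_{S'(z')}\le\kappa'\tau'\}$. By Lemma 2(iii), $S'(u)\asymp S'(z')$ on $E(z')$. Take a maximal pairwise disjoint family of these sets. If $E(z'')$ meets $E(z')$, then $|z''-z'|_{S'(z')}\lesssim\kappa'\tau'$. So for small $\kappa'$ the centres of the family give the required cover, and it remains to count them.

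By Lemma 2(ii) and (iii), $S'(z')\gtrsim\rho^4S$. For small $\kappa'$, every $E(z')$ therefore lies in $E=\{u:|u-z|_S\le2\kappa\tau\}$.

The map
$$\Gamma(u)=S(u-z)/\tau+\bar\nu(u,\tau')$$
has the positive definite Jacobian $(\rho^2S+\Sigma(u,\tau'))/\tau'$, so it is injective. Since $\rho^2S\succeq\tau'^2I$, this Jacobian is $\gtrsim(\rho^2S+H(z',\tau'))/\tau'$ on $E(z')$. Consequently
$$\operatorname{vol}\Gamma(E(z'))\gtrsim\frac{\det(\rho^2S+H(z',\tau'))}{(\det S'(z'))^{1/2}}\ge\frac{(\det S)^{1/2}}A.$$

For $u\in E$ we have $P(u,\tau')\subset P(z,2\tau)$. Fix $\nu^0\in P(z,2\tau)$. Lemma 2 gives $|\langle\Gamma(u)-\nu^0,\zeta\rangle|\lesssim|\zeta|_S$ for all $\zeta$. Hence $\operatorname{vol}\Gamma(E)\lesssim(\det S)^{1/2}$, and the family has $\lesssim A$ members. □

We now consider points $z^k=(x^k,g(x^k))$ on a graph. Let $D_k(s,r)$ be the matrix of the quadratic form
$$(\xi,w)\mapsto s^2|\xi|^2+r^2|w-g'(x^k)\xi|^2.$$
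Put $a=\theta/(1-\theta)\in[0,1]$, and note that
$$(1+a)\theta=a,\qquad(1+a)(\gamma-1)=1-a.$$

**LEMMA 4.** *Let $g$ satisfy* (2) *and $\|g'\|\le\sqrt p$, and let $0<t\le\tau\le1$. For points $z^1,\dots,z^N$ on its graph put $\Sigma_k=\Sigma(z^k,\tau)$. Assume that*
$$\|\Sigma_k\|\gtrsim1,\qquad|z^k-z^{k'}|_{\Sigma_k}\gtrsim\tau\quad(k<k').$$
*Then, with $\Delta_k(s,r)=\det(\Sigma_k+D_k(s,r))^{1/2}$ and any $\eta>0$,*

$$N\lesssim t^{-n}\max_k\Delta_k(t,t), \tag{6}$$

$$N\lesssim t^{-\eta}\max_k\frac{\Delta_k(t,t)^a}{\Delta_k(t^{1/2},t^\theta)^{1+a}}. \tag{7}$$

*Proof.* We use two facts. First, the points lie in a set of diameter $\lesssim1$, and $H(\cdot,1)\asymp I$. Second, an ellipsoid $\{u:|u-z^k|_{H(z^k,\tau)}\le\kappa\tau\}$ contains $\lesssim1$ of the points. Indeed, by Lemma 2(iii) those points are $\gtrsim\tau$ apart in its norm.

*(a) Proof of* (6). Cover the points by $\lesssim1$ small balls. In each, apply Lemma 3 with the parameters $1$ and $\tau$ in place of $\tau$ and $\tau'$, and with $D=D'=0$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\Sigma_k$, this gives
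$$N\lesssim\max_k\prod_{i=1}^d\frac{(\lambda_i+\tau^2)^{1/2}}{\lambda_i+\tau}.$$
Each factor is at most $(\lambda_i+t^2)^{1/2}/t$. For the largest eigenvalue, which is $\asymp1$, the division by $t$ can be omitted at the cost of a constant. Since $d-1=n$ and $D_k(t,t)\asymp t^2I$, we obtain (6).

*(b) Reduction of* (7) *to $t=\tau$.* The derivatives of $\log\Delta_k$ with respect to $\log s$ and $\log r$ are nonnegative. Their sum is
$$R(s,r)=d-\operatorname{tr}\big[\Sigma_k(\Sigma_k+D_k(s,r))^{-1}\big],$$
which is nondecreasing in $s$ and $r$. As $\theta\le1/2$, the derivative of the logarithm of the quotient in (7) with respect to $\log t$ is at most
$$aR(t,t)-(1+a)\theta R(t^{1/2},t^\theta)\le0.$$
So it suffices to treat $t=\tau$.

*(c) Choice of intermediate scales.* Fix an integer $J>5d/\eta$, and set
$$\rho=\tau^{1/(2J^2)},\qquad\Lambda=\log(1/\rho),\qquad\tau_i=\rho^{2i}\quad(0\le i\le J^2).$$
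For $\mu\ge0$ define
$$H_k^i=H(z^k,\tau_i),\qquad D_k^i(\mu)=D_k(\rho^i,\rho^{(2-\gamma)i+\mu}),$$
$$V_k^i=\tfrac12\log\det H_k^i,\qquad U_k^i(\mu)=\tfrac12\log\det(H_k^i+D_k^i(\mu)).$$

The last determinant is a polynomial in $\rho^{2\mu}$ with nonnegative coefficients and degree at most $d$. Hence $U=U_k^i$ is convex and $-d\Lambda\le U'\le0$. Using $(1+a)(\gamma-1)=1-a$, we get
$$\Theta_k^i(\mu):=(1+a)U(\mu)+(1-a)U(\mu+\gamma)-2U(\mu+\gamma-1)\le U'(\mu+2)-U'(\mu).$$
Sum this over $\mu=0,2,\dots,2J-2$ and over $i$. It follows that for each $k$ one of these $J$ values of $\mu$ satisfies

$$\sum_{i=1}^{J^2}\Theta_k^i(\mu)\le Jd\Lambda. \tag{8}$$

All values $V_k^i$ and $U_k^i(\cdot)$ lie in an interval of length $\lesssim\log(2/\tau)$. We can therefore pass to a subset of
$$N'\gtrsim N/\log(2/\tau)^{4(J^2+1)}$$
points which share the same $\mu$, and on which each of
$$V_k^i,\quad U_k^i(\mu),\quad U_k^i(\mu+\gamma-1),\quad U_k^i(\mu+\gamma)$$
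varies by at most $1$. We drop the subscript $k$ to denote the values at one fixed point of this subset.

*(d) Two recursions.* Let $F_i$ be the least number of ellipsoids $\{u:|u-z^k|_{H_k^i}\le\kappa\tau_i\}$, centred in the subset, that cover it. Define $G_i$ likewise, with $H_k^i+D_k^i(\mu)$ in place of $H_k^i$. By the two facts above,
$$F_0,\ G_0\lesssim1,\qquad N'\lesssim\min\{F_{J^2},G_{J^2}\}.$$
We claim that

$$\log(F_{i+1}/F_i)\le2U^i(\mu)-2U^{i+1}(\mu+\gamma-1)+V^{i+1}-V^i+O(1), \tag{9}$$

$$\log(G_{i+1}/G_i)\le U^i(\mu)+U^{i+1}(\mu+\gamma)-2U^{i+1}(\mu+\gamma-1)+O(1). \tag{10}$$

In both cases take a covering ellipsoid with centre $z^k$, and let $z^{k'}$ be a point of the subset in it. Then $H_{k'}^i\asymp H_k^i$ by Lemma 2(iii). Note also that $\rho^2D_{k'}^i(\mu)=D_{k'}^{i+1}(\mu+\gamma-1)$.

For (9), apply Lemma 3 with $D=D'=0$, so that $S=H_k^i$. Write $H'=H_{k'}^{i+1}$. The quotient
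$$\det(\rho^2S+H')/\det S=\det(\rho^2I+H'^{1/2}S^{-1}H'^{1/2})$$
does not increase when $S$ is replaced by $S+D_{k'}^i(\mu)$. It is therefore $\gtrsim\exp(2U^{i+1}(\mu+\gamma-1)-2U^i(\mu))$, which gives (9).

For (10), apply Lemma 3 with
$$D=D_k^i(\mu),\qquad D'=D_k^{i+1}(\mu+\gamma)\succeq\rho^4D.$$
Here $|x^{k'}-x^k|\le\rho^i$, so $\|g'(x^{k'})-g'(x^k)\|\le\rho^{(\gamma-1)i}$. Each of $D$, $\rho^2D$, $D'$ has the form $D_k(s,r)$ with $r\rho^{(\gamma-1)i}\le s$, and is thus comparable to $D_{k'}(s,r)$. Since $S\succeq D$, we may take $\log A$ equal to the right side of (10).

It remains to check that the resulting cover yields one of the kind counted by $G_{i+1}$. Suppose that $z^{k''}-z^{k'}=(\xi,w)$ has $S'(z^{k'})$-norm at most $\kappa\tau_{i+1}/2$. Then $|\xi|\le\kappa\rho^{i+1}/2$. Both points are on the graph, so (2) gives
$$\rho^{(2-\gamma)(i+1)+\mu}\,|w-g'(x^{k'})\xi|\le\kappa\tau_{i+1}/2.$$
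Hence $(\xi,w)$ has norm at most $\kappa\tau_{i+1}$ with respect to $H_{k'}^{i+1}+D_{k'}^{i+1}(\mu)$. This proves (10).

*(e) Summation.* Put $\Pi_i=(1+a)U^i(\mu)-aV^i$, so that $\Pi_0=O(1)$. Add (9) and (10) with weights $a$ and $1-a$. The right side becomes $\Pi_i-\Pi_{i+1}+\Theta^{i+1}(\mu)+O(1)$. Sum over $i$, and use (8) and $U^{J^2}(\mu)\ge U^{J^2}(0)-2Jd\Lambda$. This yields
$$\log N'\le aV^{J^2}-(1+a)U^{J^2}(0)+5Jd\Lambda+O(1).$$
Here $\exp V^{J^2}\asymp\Delta(\tau,\tau)$ and $\exp U^{J^2}(0)\asymp\Delta(\tau^{1/2},\tau^\theta)$, while $5Jd\Lambda\le(\eta/2)\log(1/\tau)$. Since $N\lesssim\tau^{-\eta/2}N'$, inequality (7) follows. □

### I.3. CONVERGENCE

We return to the set $K$ and the trial points of Section I.1.

**LEMMA 5.** *For every $\eta>0$, at most $O(\varepsilon^{-\alpha-\eta})$ iterations reach Step* (4).

*Proof.* Consider any finite set of such iterations. Define
$$[\zeta]_{kl}=\max\{|\langle\nu,\zeta\rangle|:\ \langle\nu,z^k\rangle\ge\sigma(\nu),\ \ \langle\nu,\cdot\rangle\le\|\cdot\|_{kl}\}.$$
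From the monotonicity of the norms and from (4),

$$[\zeta]_{k,l+1}\le[\zeta]_{kl}\le\|\zeta\|_{kl},\qquad[z^k-z^{k'}]_{kl}\ge\beta_{kl}/2\quad(k<k'). \tag{11}$$

*Rescaling.* For each $l$, cover $X$ by $\lesssim\delta_l^{-p}$ cubes $Q=x_Q+\delta_lX\subset X$, and assign each $k$ to a cube containing $x^k$. Let
$$T_Q(x,w)=\Big(\frac{x-x_Q}{\delta_l},\ \frac{w+ce_0-g(x_Q)-g'(x_Q)(x-x_Q)}{\delta_l^\gamma}\Big).$$
This map takes $z(Q)$ to the graph of a map on $X$ satisfying (2), with matrices $\delta_l^{1-\gamma}(g'(x)-g'(x_Q))$ of norm at most $\sqrt p$. For $x^k\in Q$, its linear part $T$ satisfies
$$|T\zeta|\asymp\delta_l^{-\gamma}\|\zeta\|_{kl}.$$

By (11), the points of one cube with $\beta_{kl}\ge\delta_l^\gamma$ have images $\gtrsim1$ apart. Over all cubes and all $l$ there are thus $\lesssim\delta_j^{-p}\le\varepsilon^{-\alpha}$ such iterations, and we discard them.

For each remaining $k$ and each $l$, choose $\tau_{kl}\in\{t_l,2t_l,4t_l,\dots\}$ with
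$$\tau_{kl}\le\beta_{kl}/\delta_l^\gamma<2\tau_{kl}.$$
Then $t_l\le\tau_{kl}\le1$. Let $\Sigma_{kl}=\Sigma(T_Qz^k,\tau_{kl})$, computed for the set $T_QK$, and let $\Delta_{kl}$ be the corresponding function from Lemma 4.

The Euclidean distance $b$ from $T_Qz^k$ to $T_QK$ is $\asymp\tau_{kl}$. The body $P(T_Qz^k,b)$ is the intersection of $B$ with the cone of normals that separate $T_Qz^k$ from $T_QK$. It contains $0$ and a unit vector. Lemma 2(i) and (ii) therefore give

$$\|\Sigma_{kl}\|\gtrsim1,\qquad|T\zeta|_{\Sigma_{kl}}\asymp\delta_l^{-\gamma}[\zeta]_{kl}. \tag{12}$$

*Comparison of consecutive scales.* Write $\zeta=(\xi,g'(x^k)\xi+\omega)$. The map $(\xi,\omega)\mapsto\delta_l^\gamma T\zeta$ has determinant $\delta_l^{(\gamma-1)p}$. By (12),
$$\Delta_{kl}(s,r)^{-1}\asymp\delta_l^{(\gamma-1)p}\operatorname{vol}\{(\xi,\omega):[\zeta]_{kl}^2+s^2\delta_l^{2\gamma-2}|\xi|^2+r^2|\omega|^2\le1\}.$$
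Now $t_l^{1/2}\delta_l^{\gamma-1}=t_{l+1}\delta_{l+1}^{\gamma-1}$ and $t_l^\theta=t_{l+1}$. Together with (11), this gives

$$\Delta_{kl}(t_l^{1/2},t_l^\theta)\gtrsim t_l^{(\gamma-1)p/2}\,\Delta_{k,l+1}(t_{l+1},t_{l+1}). \tag{13}$$

*Combining the scales.* We have $\varepsilon^d\le\Delta_{kl}(t_l,t_l)\lesssim1$. So the iterations fall into $\lesssim\log(2/\varepsilon)^{2j+2}$ classes such that, within a class and for each $l$, the number $\tau_{kl}$ is constant and $\Delta_{kl}(t_l,t_l)\asymp Y_l$ for some $Y_l$.

Let $N$ be the size of a class. By (11) and (12), Lemma 4 applies in each cube with $t=t_l$. Summing over cubes and using (13), we find

$$N\lesssim\varepsilon^{-\eta}\big(t_0^{(\gamma-1)p/2}Y_1\big)^{-1}, \tag{14}$$

$$N\lesssim\varepsilon^{-\eta}\delta_l^{-p}\,Y_l^a\big(t_l^{(\gamma-1)p/2}Y_{l+1}\big)^{-1-a}\qquad(1\le l<j), \tag{15}$$

$$N\lesssim\delta_j^{-p}t_j^{-n}Y_j. \tag{16}$$

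For (14) we also used $\Delta_{k0}(t_0,t_0)\le\Delta_{k0}(t_0^{1/2},t_0^\theta)$.

We claim that
$$Y_l\lesssim\varepsilon^{-\eta}\delta_l^{-p}t_l^{lp}/N\qquad(1\le l\le j).$$
Observe that $t_l^{-(\gamma-1)p/2}\delta_l^{-p}=\delta_{l+1}^{-p}t_{l+1}^p$. Thus the case $l=1$ is (14). If the claim holds for some $l<j$, raising (15) to the power $1/(1+a)=1-\theta$ gives
$$Y_{l+1}\lesssim t_l^{-(\gamma-1)p/2}\,Y_l^\theta\,(\varepsilon^{-\eta}\delta_l^{-p}/N)^{1-\theta}\lesssim\varepsilon^{-\eta}\delta_{l+1}^{-p}t_{l+1}^{(l+1)p}/N.$$
This proves the claim. Substituting it in (16) and using (1), we obtain
$$N^2\lesssim\varepsilon^{-\eta}\delta_j^{-2p}t_j^{-(n-jp)}=\varepsilon^{-2\alpha-\eta}.$$
Summation over the classes completes the proof. □

To solve (P), run Algorithm 1 with tolerance $\varepsilon/3$, first for $c=1$. If it reports $\min(\mathrm P)>1$, the problem is infeasible. Otherwise bisect the interval $[-1,1]$. A report in Step (1) raises the lower end to $c$, and a returned point lowers the upper end to $c$. When the length is at most $\varepsilon/3$, output the last point returned.

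**THEOREM 1.** *Let $g$ satisfy* (2) *with $1\le\gamma\le2$, and let $|g_0-h_0|\le1$ on $\Omega$. For $0<\varepsilon<1$, this procedure terminates with an $\varepsilon$-solution or a correct report of infeasibility. For every $\eta>0$ it solves at most*
$$C\varepsilon^{-\alpha-\eta}$$
*convex programs over $\Omega$ and generates at most $C\varepsilon^{-p/\gamma}$ distinct simplices, where $C$ depends only on $p,m,\gamma,\eta$. As $\varepsilon\to0$, every cluster point of the outputs solves* (P).

*Proof.* Only simplices of diameter $\gtrsim\varepsilon^{1/\gamma}$ are subdivided, and all runs use the same subdivision tree. This bounds the number of simplices. Together with Lemma 5, it shows that each run terminates.

There are $O(\log(2/\varepsilon))$ runs, and Step (3) solves $j+1$ programs. Lemma 5 with $\eta/2$ gives the stated count.

The lower end of the interval never exceeds $\min(\mathrm P)$, so the output is an $\varepsilon$-solution by Lemma 1. The last assertion follows from continuity and the compactness of $\Omega$. □

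**REMARKS.** (i) The theorem holds for any selection rule in Step (2) and needs no constraint qualification.

(ii) Functions that are concave on a neighbourhood of $X$ are Lipschitz on $X$. After scaling, Theorem 1 therefore covers both the Lipschitz and the reverse convex programs of [15]. We do not claim optimality for the concave subclass, or a rate for linearization errors worse than $O(\delta)$.

## II. The Lower Bound

We now allow an algorithm full knowledge of $g$ and $h$, and unlimited computation. It learns about $\Omega$ from the following oracle. Given a lower semicontinuous convex function $F:R^{p+q}\to R\cup\{+\infty\}$, the oracle returns the minimizer of $F$ over $\Omega$ of least norm, or reports that $F=+\infty$ on $\Omega$. One call thus solves any convex program over $\Omega$, with arbitrary additional closed convex constraints.

### II.1. A FAMILY OF PROBLEMS

For small $t>0$ define
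$$r_0=1,\qquad b_l=\big\lceil(r_l^\gamma/t)^{1/2}\big\rceil,\qquad r_{l+1}=r_l/(2b_l)\qquad(0\le l\le j).$$
By induction, $r_l^\gamma\asymp t^{1-\theta^l}$ and $b_l\asymp t^{-\theta^l/2}$. Hence
$$e:=\min_{0\le l\le j}\frac{r_l^\gamma}{256\,b_l^2}\asymp t.$$

For $i=1,\dots,n$ write $i=p\,l(i)+s(i)$ with $1\le s(i)\le p$. Fix a smooth $1$-periodic function $\chi:R\to[0,1]$ with $\chi(\xi)=\xi+1/4$ on $[0,1/2]$. Put
$$u_i(x)=x_i\quad(i\le p),\qquad u_i(x)=r_{l(i)}^\gamma\,\chi(x_{s(i)}/r_{l(i)})\quad(i>p).$$
Then $u(x)$ lies in the box $U=\prod_i[0,r_{l(i)}^\gamma]$. On this box the quadratic form
$$\Phi(u)=\sum_{i=1}^nu_i^2/r_{l(i)}^\gamma$$
has values in $[0,n]$ and partial derivatives in $[0,2]$.

Let $\mathcal V\subset X$ consist of the points $v$ with coordinates
$$v_s=\sum_{i:\,s(i)=s}k_i\,r_{l(i)+1},\qquad k_i\in\{0,\dots,b_{l(i)}-1\}.$$

**LEMMA 6.** *We have $|\mathcal V|\asymp t^{-\alpha}$, and $\Phi(u(v)-u(v'))\ge16e$ for distinct $v,v'\in\mathcal V$.*

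*Proof.* In the sum defining $v_s$, the terms with $l(i)<l$ add up to an integer multiple of $r_l$. By downward induction on $l$, the other terms have a sum in $[0,r_l/2)$.

Suppose that two choices of digits differ at $i$, and let $l=l(i)$. The corresponding tail sums differ by more than $r_{l+1}/2$. So the values of $u_i$ differ by more than $r_l^{\gamma-1}r_{l+1}/2=r_l^\gamma/(4b_l)$, which gives the separation. In particular,
$$|\mathcal V|=\prod_{i=1}^nb_{l(i)}\asymp t^{-\alpha}.\qquad\square$$

Take $y=(y_0,\dots,y_m)$, with any further $y$-variables fixed at $0$. Write points $(x,y)$ as $(u,y_0)$, where $u=(x,y_1,\dots,y_m)$. Define
$$\Omega_*=\{(u,y_0):u\in U,\ \Phi(u)\le y_0\le n\},$$
$$\Omega_v=\operatorname{conv}\big(\Omega_*\cup\{(u(v),\Phi(u(v))-e)\}\big)\qquad(v\in\mathcal V).$$

**LEMMA 7.** *A convex set disjoint from $\Omega_*$ meets at most one of the sets $\Omega_v$.*

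*Proof.* A point $(u,y_0)\in\Omega_v$ is a convex combination of the added point, with weight $\lambda$, and a point $(\tilde u,\tilde y_0)\in\Omega_*$. Hence
$$y_0\ge\Phi(u)+\lambda(1-\lambda)\Phi(\tilde u-u(v))-\lambda e\ge\Phi(u)-e.$$
If the point is outside $\Omega_*$, then $y_0<\Phi(u)$. This forces $(1-\lambda)\Phi(\tilde u-u(v))<e$, and so $\Phi(u-u(v))<e$.

Let $(u,y_0)$ and $(u',y_0')$ be such points for $v\ne v'$. Since $\Phi^{1/2}$ is a norm, Lemma 6 gives $\Phi(u-u')\ge4e$. Therefore
$$\frac{y_0+y_0'}2\ge\Phi\Big(\frac{u+u'}2\Big)+\frac{\Phi(u-u')}4-e\ge\Phi\Big(\frac{u+u'}2\Big).$$
So the midpoint of the two points belongs to $\Omega_*$. □

### II.2. OPTIMALITY OF THE EXPONENT

**THEOREM 2.** *Let $1\le\gamma\le2$ and $q\ge m+1$. For every sufficiently small $\varepsilon$ there is a finite family of feasible problems* (P) *satisfying the assumptions of Theorem* 1*, with common $g$ and $h$, for which the following holds. Any algorithm, possibly randomized, that makes at most $T$ oracle calls and finds an $\varepsilon$-solution of each problem with probability at least $1/2$ has $T\gtrsim\varepsilon^{-\alpha}$.*

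*Proof.* For $v\in\mathcal V$ consider

$$\min\{y_0-\Phi(u(x)):\ (x,y)\in\Omega_v,\ u_{p+i}(x)\le y_i\ (i=1,\dots,m)\}. \tag{17}$$

Apart from $-|x|^2$, its nonconvex functions are sums of at most $m$ terms $r^\gamma f(x_s/r)$, with $0<r\le1$ and $f\in\{\chi,-\chi^2\}$. Over a distance $\delta$, the derivative of such a term changes by
$$\lesssim\min\{r^{\gamma-1},r^{\gamma-2}\delta\}\le\delta^{\gamma-1}.$$
The objective is at most $n+1$ in absolute value. So the assumptions of Theorem 1 hold after multiplying $g$ and $h$ by a constant independent of $t$. This changes $\varepsilon$ only by a constant factor, and we work with (17) as written.

Choose $t\asymp\varepsilon$ so that $e>(2m+1)\varepsilon$. The point added to form $\Omega_v$ is feasible and has value $-e$. A point of $\Omega_*$ that violates the constraints by at most $\varepsilon$ has value at least $-2m\varepsilon$, by the bounds on the partial derivatives of $\Phi$. Thus every $\varepsilon$-solution lies in $\Omega_v\setminus\Omega_*$.

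Fix the random choices of the algorithm and answer its first $T$ calls according to $\Omega_*$. For a query $F$ with answer $\zeta$, consider the set
$$\{\zeta':F(\zeta')<F(\zeta)\}\cup\{\zeta':F(\zeta')\le F(\zeta),\ |\zeta'|<|\zeta|\}.$$
If $F=+\infty$ on $\Omega_*$, take $\{F<+\infty\}$ instead. In either case the set is convex and disjoint from $\Omega_*$. The answer for $\Omega_v$ can differ only if $\Omega_v$ meets this set. By Lemma 7, that happens for at most one $v$.

For all but $T$ indices $v$, the algorithm therefore produces the same output as for $\Omega_*$. By Lemma 7 again, this output lies in $\Omega_v\setminus\Omega_*$ for at most one $v$. So the algorithm succeeds for at most $T+1$ indices. Averaging over its random choices gives
$$T+1\ge|\mathcal V|/2\gtrsim\varepsilon^{-\alpha}.\qquad\square$$

**REMARK.** These examples have $h_0\ne0$. Replace the objective of (17) by $0$ and add the constraint $y_0-\Phi(u(x))\le-e$. The same proof then gives the same lower bound in the format $h_0=0$ of [15], with $m+1$ constraints. For that format with exactly $m\ge1$ constraints, our results thus place the optimal exponent between the values of (1) for $m-1$ and for $m$.

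## Conclusion

For data linearizable of order $\gamma\in[1,2]$, a modified form of Tuy's method converges with the best possible exponent for the number of convex subproblems in (P). This exponent is given by (1) for all $p$ and $m$. Adding $p$ constraints multiplies its distance from $p/\gamma$ by $1-\gamma/2$. The remaining work consists of evaluations of $g$ and $g'$ and of linear systems in $p$ variables.

We have not removed the factor $\varepsilon^{-\eta}$ between the two bounds, and our constants grow rapidly with $p$, $m$ and $1/\eta$. Orders $\gamma<1$ are not treated.
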